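# One Gaussian Sketch Is Optimal for Every Unitarily Invariant Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The even Schatten norms of a matrix have unbiased estimators built from one Gaussian sketch, and their variance is well studied. This paper asks for the best accuracy that any method can reach, for any unitarily invariant norm. From a sketch with $n$ columns we construct one confidence set for the singular values. It estimates all such norms simultaneously. For each norm, its error exceeds by at most $O(n^{-c})$ that of the best adaptive algorithm using $n/C$ products $Bv$, where $c$ and $C$ are absolute constants. We also find the cost of the Schatten $p$-norm for every $p\ge1$ that is not an even integer. For a matrix with $d$ rows and a small fixed relative error, it is $\Theta(d/\log^{\min(p,4)}d)$ products.

## 1. Introduction

Let $B$ be a real $d\times m$ matrix, and let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $BB^\top$. A unitarily invariant norm $\nu(B)$ is a symmetric norm of the singular values $\sqrt{\lambda_i}$. Examples are the Ky Fan norms and the Schatten norms $\|B\|_p=(\sum_i\lambda_i^{p/2})^{1/p}$. An $n\times m$ standard Gaussian matrix $X$ gives the sketch $BX^\top$ and its Gram matrix $W=XB^\top BX^\top$. Building on [12], Kong and Valiant [10] estimate $\|B\|_{2p}^{2p}$, for integer $p$, by
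$$
\binom np^{-1}\sum_{i_1<\dots<i_p}W_{i_1i_2}W_{i_2i_3}\cdots W_{i_pi_1}.
$$
Horesh, Kalantzis, Lu and Nowicki [9] and Chu and Cortinovis [5] analyze the variance of this estimator. Their work leads to a wider question: how accurately does a sketch determine a given norm, and which estimator attains that accuracy?

As a benchmark we allow randomized algorithms that compute $n$ products $Bv$, with adaptively chosen vectors $v$. For a class $\mathcal K$ of spectra, let $\mathcal R_n(\nu,\mathcal K)$ be the infimum of those $\varepsilon$ for which, for every $m$, some such algorithm satisfies
$$
\mathbb P\big(|\log(\hat\nu/\nu(B))|\le\varepsilon\big)\ge 2/3\qquad\text{whenever }\lambda\in\mathcal K .
$$
We omit $\mathcal K$ when it consists of all nonzero spectra.

The main result, Theorem 2, gives estimates $\hat\nu$, all read from one confidence set, such that with probability $0.9$
$$
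|\log(\hat\nu/\nu(B))|\le \mathcal R_{\lfloor n/C\rfloor}(\nu)+Cn^{-c}\qquad\text{for every unitarily invariant norm }\nu .
$$
It requires only $n\ge C\log(2d)$, and assumes nothing about rank, decay or spectral gaps. It follows from Theorem 1, by which any two members of the set become statistically indistinguishable after a relative perturbation of size $O(n^{-c})$. Theorem 3 evaluates the benchmark for non-even Schatten norms. For $C_p/\log^pd\le\varepsilon\le c_p$, the number of products needed is
$$
\Theta_p\Big(d\big/(\varepsilon^{1/p}\log d)^{\min(p,4)}\Big).
$$
For the nuclear norm this is $\Theta(d/(\varepsilon\log d))$.

The results have three limits. They do not resolve errors below $n^{-c}$. They do not allow products with $B^\top$. They concern information, and we give no fast algorithm for optimizing over the confidence set.

For even Schatten norms, the order of the sketch size is known [10, 12]. Adaptive algorithms without transposes are studied in [8]. The closest work on other exponents is by Yang [15], who places the dimension of general linear sketches of square matrices between $d^2/\log^{A}d$ and $d^2/\log^{c}d$. Yang's lower bound integrates along a path of spectra with constant moments, and we use that strategy too. Here the path must join two arbitrary spectra and may lose only a constant factor in $n$. An anisotropic Wishart matrix is compared with a Gaussian one in [4].

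The goal of one estimator for all symmetric functionals comes from distribution testing [14, 1]. Symmetric vector norms in streams are treated, up to logarithms, in [3]. We also borrow the comparison with hardest pairs [7], moment matching [11] and expected characteristic polynomials [13]. Lemma 2 is a Bhattacharyya-type inequality for the cycles of [10, 12]. Lemma 3 is a quantitative relative of the connectedness of Vandermonde varieties, studied by Arnold [2], Givental and Kostov.

## 2. Preliminaries and Notations

A *spectrum* is a nonzero vector $\lambda\in[0,\infty)^d$, taken up to order. We write $\nu(\lambda)$ for the norm of $\operatorname{diag}(\sqrt{\lambda_i})$, and $\#_\lambda(t)$ for the number of entries exceeding $t$. For a vector $x$ and an index set $I$, put $x_I=\prod_{i\in I}x_i$. The matrix $W$ has the law $P^n_\lambda$ of $\sum_i\lambda_ig_ig_i^\top$, where the $g_i\sim N(0,I_n)$ are independent.

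We write $(n)_j=n(n-1)\cdots(n-j+1)$, and use square brackets for divided differences. The constants $c,C$ may change from line to line. They are absolute, except in Section 5.2, where they may depend on $p$.

**Definition 1.** Two spectra are *$\delta$-close* if $|\log(\nu(\lambda)/\nu(\mu))|\le\delta$ for every unitarily invariant norm $\nu$. The set of spectra that are $\delta$-close to a member of $\mathcal K$ is $\mathcal K^\delta$.

By Ky Fan's dominance theorem, it suffices to check closeness on the sums of the $j$ largest singular values. These equal
$$
\int_0^\infty\min\{j,\#_\lambda(s^2)\}\,ds. \tag{1}
$$

The *rounding* $\lceil\pi\rceil$ of a finite measure $\pi$ on $[0,\infty)$ is the multiset of positive numbers with counting function $t\mapsto\lceil\pi(t,\infty)\rceil$.

**Lemma 1.** *If $\lambda,\mu\in\mathcal K$ and $\mathrm{TV}(P^n_\lambda,P^n_\mu)\le1/10$, then $|\log(\nu(\lambda)/\nu(\mu))|\le2\mathcal R_n(\nu,\mathcal K)$.*

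*Proof.* Take $B=U\operatorname{diag}(\sqrt{\lambda_i})\,[I_d\ \ 0]\,O$, with independent Haar orthogonal matrices $U$ and $O$. We may assume that the queries are orthonormal. Their images under $O$ then form a uniform frame, even if they are chosen adaptively.

As $m\to\infty$, the answers multiplied by $\sqrt m$ converge in total variation to $U\operatorname{diag}(\sqrt{\lambda_i})G$, where $G$ is a $d\times n$ Gaussian matrix [6]. Given its Gram matrix, this limit has a law that does not depend on $\lambda$. So for large $m$ the outputs under $\lambda$ and $\mu$ are at distance less than $1/3$. The two intervals of acceptable outputs must therefore meet. ∎

## 3. Trace Lemma

Let $F$ be a real trigonometric polynomial on the symmetric $n\times n$ matrices, with $|F|\le1$. Such functions suffice to compute total variation distance. Put $\Phi(x)=\mathbb EF(\sum_ix_ig_ig_i^\top)$.

**Lemma 2.** *For each spectrum $x$ there is a rational function $u$ without real poles such that $\partial_i\Phi(x)=u(x_i)$ for all $i$. The numbers $b_I=x_I\,u[x_i:i\in I]$ satisfy*
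$$
\sum_{|I|=j}b_I^2\le\frac{(n+2j)^j}{(j-1)!},\qquad j\ge1. \tag{2}
$$

*Proof.* Put $H_i=g_ig_i^\top-I_n$. For an ordering $\pi$ of $I$, let $H_\pi=\operatorname{Tr}(H_{\pi_1}\cdots H_{\pi_j})$.

First take $F(W)=e^{\mathrm i\operatorname{Tr}\Theta W}$, and let $\theta_1,\dots,\theta_n$ be the eigenvalues of $2\mathrm i\Theta$. Gaussian integration gives
$$
\Phi=\prod_{i,l}(1-\theta_lx_i)^{-1/2},\qquad u(t)=\frac\Phi2\sum_l\frac{\theta_l}{1-\theta_lt},\qquad
\mathbb E[FH_\pi]=\Phi\sum_l\prod_{i\in I}\frac{\theta_lx_i}{1-\theta_lx_i}=2b_I .
$$
For general $F$, we define $u$ by linearity, and the identity $\mathbb E[FH_\pi]=2b_I$ persists.

The sums $H_I=\sum_\pi H_\pi$ are orthogonal for different $I$. To bound their norms, use $\mathbb E(H_i)_{ab}(H_i)_{a'b'}=\delta_{aa'}\delta_{bb'}+\delta_{ab'}\delta_{ba'}$. Each $H_\pi$ is a perfect matching of $2j$ matrix indices. The expectation $\mathbb EH_\pi H_{\pi'}$ is the sum, over the $2^j$ ways of transposing factors of $H_{\pi'}$, of $n$ raised to the number of loops formed by the two matchings.

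As $\pi'$ and the transpositions vary, each matching occurs at most $2j$ times. The sum of $n^{\text{loops}}$ over all matchings is $n(n+2)\cdots(n+2j-2)$. Hence $\mathbb EH_I^2\le2j\,j!\,(n+2j)^j$. Since $\mathbb E[FH_I]=2\,j!\,b_I$, Bessel's inequality gives (2). ∎

We shall integrate this bound along the following path.

**Lemma 3.** *Let $x,y$ be increasing vectors of equal length in $[-1,1]$, with all entries of the two distinct. Put $e_q=\sum_i(y_i^q-x_i^q)$. There is a path from $x$ to $y$, monotone in each coordinate, made of stages indexed by $l\ge0$. Stage $l$ lasts for a time*
$$
T_l\le\sum_{j=0}^l\binom lj\frac{|e_{j+1}|}{j+1}. \tag{3}
$$
*During stage $l$, every function $f$ satisfies $\sum_i\dot x_if(x_i)=\pm f[t_0,\dots,t_l]$, where $t_0,\dots,t_l$ are $l+1$ of the current coordinates.*

*Proof.* Call $i$ active if $x_i\ne y_i$, and give it the sign of $y_i-x_i$. For indices of opposite signs, the intervals between $x_i$ and $y_i$ are disjoint and ordered by index. This remains true as the intervals shrink.

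Suppose the active indices form $l+1$ maximal runs of equal sign, the last having sign $\epsilon$. Choose one coordinate $t_a$ from each run and set
$$
\dot t_a=\epsilon\Big/\prod_{b\ne a}(t_a-t_b).
$$
Each chosen coordinate moves toward its target. When one arrives, choose again. The number of runs never increases, and stage $l$ is the period in which it equals $l+1$.

Let $\Lambda(f)=\sum_i\int_{x_i}^{y_i}f$, so that $\dot\Lambda(f)=-\epsilon f[t_0,\dots,t_l]$. At the start of stage $l$, take a monic polynomial $\omega$ of degree $l$ with one zero between each two consecutive runs. Throughout the stage, $\epsilon\Lambda(\omega)$ is nonnegative and decreases at unit rate. Earlier stages use divided differences of higher order, so they do not change $\Lambda(\omega)$. Thus $T_l$ is at most the initial value of $|\Lambda(\omega)|$. Expanding $\omega$ gives (3). ∎

Now let two spectra $x,y$ agree outside a *block* of coordinates. Suppose their block coordinates are positive, sorted, and contained in a *window* $[c-r,c+r]$. Let $e_q$ be the difference of the $q$th power sums of the two blocks in the variable $(t-c)/r$.

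Call $\tilde x$ *admissible* if it arises from $x$ by moving block coordinates to positive points of the window, while changing the second such power sum by at most $1+4|e_1|+|e_2|$.

**Lemma 4.** *Let $L\ge4$, let $J\ge1$ be an integer, and let $\Gamma\ge32(n+2J+2)$. Suppose that for every admissible $\tilde x$ the weights*
$$
w_i=\tilde x_i^2/(|\tilde x_i-c|+Lr)^2
$$
*satisfy $\sum_{i=1}^dw_i\ge\Gamma$ and $J\max_iw_i\le\Gamma/2$. Then*
$$
\mathrm{TV}(P^n_x,P^n_y)\le\sum_{q\ge1}\frac{|e_q|}{q(L-2)^q}+4^{-J}\sqrt\Gamma\sum_{i\in\mathrm{block}}\Big|\log\frac{x_i}{y_i}\Big|. \tag{4}
$$

*Proof.* Fix $F$. By continuity we may assume that the block entries are distinct, and follow the path of Lemma 3 in the normalized variable. The second power sum changes by at most $2T_0+2T_1\le4|e_1|+|e_2|$, so the path is admissible.

At a point $x$ of the path, draw $J$ indices successively without replacement, with probabilities proportional to $w_i$. The first $j$ form a given set $I$ with probability at most $j!\,w_I(2/\Gamma)^j$. Let $U$ be the expectation of the polynomial interpolating $u$ at the chosen coordinates.

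For $|z-c|\le Lr$, both $|z-x_i|$ and $Lr$ are at most $x_i/\sqrt{w_i}$. By Cauchy–Schwarz and (2), the $j$th term of Newton's formula has expected modulus at most
$$
\frac1{Lr}\,\mathbb E\frac{|b_I|}{\sqrt{w_I}}\le\frac1{Lr}\Big(j!\,(2/\Gamma)^j\sum_{|I|=j}b_I^2\Big)^{1/2}\le\frac{\sqrt j\,4^{-j}}{Lr}.
$$
Hence $|U|\le1/(Lr)$ on this disc. The interpolation error at a block coordinate $x_i$ vanishes if $i$ was drawn. Otherwise it is at most $|b_{I\cup\{i\}}|/(x_i\sqrt{w_I})$, with $|I|=J$. The same calculation gives $|u(x_i)-U(x_i)|\le4^{-J}\sqrt\Gamma/x_i$.

By Cauchy's formula for divided differences, $|\sum_i\dot x_iU(x_i)|\le(L-1)^{-l-1}$ during stage $l$. Integrate $\dot\Phi=\sum_i\dot x_iu(x_i)$, using (3), the monotonicity of the coordinates, and $\sum_l\binom lj(L-1)^{-l-1}=(L-2)^{-j-1}$. ∎

## 4. Variance and Structure of the Characteristic Polynomial

Define
$$
D_\lambda(z)=\prod_i\Big(1-\frac{\lambda_i}z\Big),\qquad a_i(z)=\frac{\lambda_i}{\lambda_i-z},\qquad\sigma_\lambda(z)=\sum_i|a_i(z)|^2 .
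$$
Since $-\log D_\lambda(z)=\sum_{q\ge1}\|B\|_{2q}^{2q}/(qz^q)$ for large $z$, the function $D_\lambda$ encodes all even Schatten norms.

### 4.1. Calculation of the variance

Let $E_j$ be the $j$th elementary symmetric function of the eigenvalues of $W$.

**Lemma 5.** *There are orthogonal random variables $Z_I$, $|I|\le n$, with $Z_\emptyset=1$, such that*
$$
\sum_{j=0}^n\frac{(-w)^jE_j}{(n)_j}\equiv\sum_{|I|\le n}Z_I\,(-w)^{|I|}\lambda_I\prod_{i\notin I}(1-w\lambda_i)\pmod{w^{n+1}}. \tag{5}
$$
*For $|I|=j$, the variable $Z_I$ is a polynomial of degree at most $2j$ in the $g_i$, and $\mathbb EZ_I^2=(j+1)!/(n)_j$.*

*Proof.* Put $M_I=\det(g_i^\top g_l)_{i,l\in I}/(n)_{|I|}$. Then $E_j/(n)_j=\sum_{|I|=j}\lambda_IM_I$. The base-times-height formula shows that averaging $M_I$ over $g_i$ gives $M_{I\setminus\{i\}}$. Therefore the variables $Z_I=\sum_{I'\subset I}(-1)^{|I\setminus I'|}M_{I'}$ are orthogonal, and $M_I=\sum_{I'\subset I}Z_{I'}$. This proves (5).

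The Gram determinant is a product of independent variables $\chi^2_n,\dots,\chi^2_{n-j+1}$. Thus
$$
\mathbb EM_I^2=(n+1)(n+2)\Big(\frac1{n+1-j}-\frac1{n+2-j}\Big).
$$
By orthogonality, $\mathbb EZ_I^2$ is the $j$th forward difference of this sequence at $0$, which is $(j+1)!/(n)_j$. ∎

Let $\beta$ be the $\lceil n/2\rceil$th largest eigenvalue of $W$. Our estimator of $D_\lambda$ is
$$
\hat D(z)=e^{-\beta w}\Big[e^{\beta w}\sum_{j=0}^n\frac{(-w)^jE_j}{(n)_j}\Big]_{\le n},\qquad w=1/z,
$$
where the bracket keeps the powers of $w$ up to $w^n$.

### 4.2. The confidence set

Fix large absolute constants $A$ and $C_0$, and set
$$
N=\lfloor n/C_0\rfloor,\qquad\tau=N^{-1/(10A)},\qquad k=\lceil\tau^{-A}\rceil,\qquad\tau'=\tau^{3A}.
$$
We assume $N\ge C\log(2d)$, with $C$ large in terms of all other constants. In expressions $\tau^{-C}$ and $C^q$, the constant will never depend on $A$. We may therefore choose $A$ so that every such $\tau^{-C}$ is at most $\tau^2k$.

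For a spectrum $\mu$ in decreasing order, with $\mu_i=0$ for $i>d$, put
$$
\eta_\mu=\mu_1(dN)^{-10},\qquad x_0(\mu)=\max(\mu_k,\eta_\mu).
$$
Let $x_1(\mu)$ be the least $x\ge(1+\tau)x_0(\mu)$ with $\sum_{i>k}\mu_i^2/(x-\mu_i)^2\le N/2$. Define
$$
\Omega_\mu=\{z:|z|\ge\eta_\mu,\ \sigma_\mu(z)\le N\},\qquad
O_\mu=\{z:|z|\ge x_1(\mu),\ |z-\mu_i|\ge\tau'\mu_i\text{ for }i\le k\}.
$$
Since $k/\tau'^2\le N/2$, we have $O_\mu\subset\Omega_\mu$.

**Definition 2.** The confidence set $\mathcal C$ consists of the spectra $\mu$ for which
$$
|\hat D/D_\mu|\le N^2\ \text{ on }\Omega_\mu,\qquad|\hat D/D_\mu-1|\le\tfrac1{10}\ \text{ on }O_\mu\cup\big(\Omega_\mu\cap(-\infty,0)\big).
$$

**Lemma 6.** *The true spectrum $\lambda$ belongs to $\mathcal C$ with probability at least $0.9$.*

*Proof.* We compare $\hat D/D_\lambda$ with $T(z)=\sum_{|I|\le n}Z_Ia_I(z)$. We repeatedly use $(n)_j\ge(n/e)^j$ and $\sum_{|I|=j}|a_I|^2\le\|a\|_2^{2j}/j!$.

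*A uniform bound.* For $z\in\Omega_\lambda$, the disc about $z$ of radius $|z|/(2+2\sqrt N)$ lies in $\{\sigma_\lambda\le4N\}$. Suppose a random function $f$ is analytic on the latter set, including infinity, and has $\mathbb E|f|^2\le M$ there. Apply the mean value inequality on these discs for $|z|\le2d\lambda_1$, and the maximum principle beyond. This gives
$$
\mathbb E\sup_{\Omega_\lambda}|f|^2\le CMN\log(dN)\le CMN^2. \tag{6}
$$
By Lemma 5, $T$ satisfies the hypothesis with $M=2$. So $\sup_{\Omega_\lambda}|T|\le CN$ with probability $0.99$.

*The median.* Let $\rho_*$ be the least modulus of a point of $\Omega_\lambda$. Evaluating $\sigma_\lambda$ at that point shows that at most $9N$ eigenvalues exceed $\rho_*/2$, and that the others have sum of squares at most $3N\rho_*^2$. Let $t$ be the sum of these others, and $W'$ their contribution to $W$.

We have $\mathbb E\|W'-tI_n\|_F^2\le3n(n+1)N\rho_*^2$, and $W-W'$ has rank at most $9N\le n/8$. Markov's inequality and interlacing give $|\beta-t|\le C\sqrt{nN}\rho_*$ with probability $0.99$. Use $a_i+\lambda_i/z=\lambda_i^2/(z(\lambda_i-z))$ for the small eigenvalues and Cauchy–Schwarz for the large ones. On this event,
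$$
\Big|\beta/z+\sum_ia_i(z)\Big|\le C\sqrt{nN}\qquad(z\in\Omega_\lambda). \tag{7}
$$

*The truncation.* For $|\zeta|=2$, put
$$
f_\zeta(z)=e^{-(\zeta-1)\sum_ia_i}\sum_{|I|\le n}Z_I\zeta^{|I|}a_I\prod_{i\notin I}(1+(\zeta-1)a_i).
$$
By (5) and Cauchy's formula for a Taylor remainder,
$$
|\hat D/D_\lambda-T|\le2^{-n}\,e^{3|\beta/z+\sum_ia_i|}\ \operatorname{avg}_{|\zeta|=2}|f_\zeta| .
$$
Since $|(1+b)e^{-b}|\le e^{|b|^2/2}$, the coefficient of $Z_I$ in $f_\zeta$ has modulus at most $(2\sqrt e)^{|I|}|a_I|e^{9\|a\|_2^2/2}$. Thus (6) applies to $f_\zeta$ with $M=2e^{36N}$. Together with (7), this gives $|\hat D/D_\lambda-T|\le1/20$ throughout $\Omega_\lambda$, outside a further event of probability $0.01$.

*The bound near one.* Gaussian hypercontractivity gives $\|P\|_4\le3^j\|P\|_2$ for real polynomials of degree $2j$. By Lemma 5, for $z,z'\in\Omega_\lambda$,
$$
\|T(z)-T(z')\|_4\le C\|a(z)-a(z')\|_2/\sqrt n .
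$$
Take a curve in $\Omega_\lambda$ starting at infinity, where $T=1$. Let $V_i$ be the total variation of $a_i$ along it, and $V^2=\sum_iV_i^2$. Parametrize the curve by $s=V^{-2}\sum_iV_iv_i\in[0,1]$, where $v_i$ is the variation accumulated so far. Then $\|\Delta a\|_2^2\le V^2|\Delta s|$, so Kolmogorov's chaining bound gives $\mathbb E\sup|T-1|\le CV/\sqrt n$.

On the negative axis the $a_i$ are monotone, so $V^2\le N$. For $O_\lambda$, it suffices by the maximum principle to treat the connected graph $\partial O_\lambda\cup(O_\lambda\cap(0,\infty])$. Traverse each of its arcs at most twice.

For $i>k$, the large circle and the real segments contribute $O(|a_i(x_1)|)$ to $V_i$. Each small circle contributes $O(|a_i(x_1)|\tau'/\tau)$. For $i\le k$, the Möbius map $a_i$ sends the graph into at most $k+2$ circles or lines, within the disc of radius $1/\tau'$. Hence $V^2\le C(N+k^3/\tau'^2)\le CN$.

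For large $C_0$, we conclude that $|T-1|\le1/20$ on both sets with probability $0.98$. ∎

### 4.3. Two members of the confidence set

The rest of this section is deterministic. Fix $\lambda,\mu\in\mathcal C$. Let $\eta,x_0,x_1$ be the larger of their values for $\lambda$ and $\mu$. Put $h=\log(D_\mu/D_\lambda)$ and
$$
s(x,r)=\sum_{t\in\lambda\cup\mu}\frac{t^2}{(|x-t|+r)^2}.
$$
Let $\ell$ be a constant that is large in terms of $A$, and set $N_1=N/(200\ell)^2$. Define
$$
\rho=\min\{r\ge4\eta:s(0,r)\le N_1\},\qquad r(x)=\min\{r\ge\tau x:s(x,r)\le100N_1\}.
$$
The function $r$ is $1$-Lipschitz, and $r(x)\le x$ for $x\ge\rho/4$. At most $9N_1$ entries of $\lambda\cup\mu$ are at least $\rho/2$.

Call $t\ge x_1$ *free* if $t\in O_\lambda\cap O_\mu$. Every interval $[t,te^{5k\tau'}]$ with $t\ge x_1$ contains a free point.

**Lemma 7.**

*(a) The ratio $\lambda_1/\mu_1$ lies between $1/(3d)$ and $3d$.*

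*(b) If $t$ is free, then $h$ has a branch with $|h|\le1/2$ on $|z|=t$, and $\#_\lambda(t)=\#_\mu(t)$. The entries above $t$, matched in order, agree within a factor $e^{5k\tau'}$.*

*(c) On $\mathcal G=\{z:|z|\ge\rho/2,\ \operatorname{dist}(z,\mathbb R_+)\ge r(|z|)/\ell\}$ we have $|zh'(z)|\le\tau^{-C}$. If also $\operatorname{Im}z\ge\tau|z|/2$, then $|\sigma_\lambda(z)-\sigma_\mu(z)|\le\tau^{-C}$.*

*Proof.* Wherever the second condition of Definition 2 applies to both spectra, $|D_\mu/D_\lambda-1|\le1/4$.

For (a), suppose $t=\sum\lambda_i\ge\sum\mu_i$. Then $D_\lambda(-t)\ge2$, so $D_\mu(-t)\ge3/2$ and $\sum\mu_i\ge t/3$.

For (b), the whole circle $|z|=t$ lies in $O_\lambda\cap O_\mu$. Apply Rouché's theorem there and at all larger free points.

For (c), let $z\in\mathcal G$. The disc about $z$ of radius $\operatorname{dist}(z,\mathbb R_+)/2$ lies in $\Omega_\lambda\cap\Omega_\mu$. Indeed, its points $z'$ satisfy $|z'|\ge\rho/4$ and $|z'-t|\ge(||z'|-t|+r(|z'|))/(20\ell)$ for all $t\ge0$.

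On these discs, $\log N^2-\log|\hat D/D_\lambda|$ is nonnegative and superharmonic. Its value at $-|z|$ is $O(\log N)$. The circular arc from $-|z|$ to $z$ lies in $\mathcal G$, and is covered by a Harnack chain of $O(\log(\ell/\tau))$ such discs. The mean value inequality, applied along the chain, bounds the average of the function by $\tau^{-C}$ on the disc about $z$ of radius $\operatorname{dist}(z,\mathbb R_+)/8$.

The same holds for $\mu$, and hence for $|\operatorname{Re}h|$. The gradient estimate for harmonic functions now bounds $h'$. Finally, $\sigma_\lambda-\sigma_\mu=\operatorname{Im}(z^2h')/\operatorname{Im}z$. ∎

By (a), changes among entries of size $O(\eta)$ alter the sums (1) by a relative amount $O(1/N)$.

We fix a free point $x_2$ as follows. If $x_0\le4\rho$, then $x_1\le8\rho$, and we take $x_2\in[8\rho,9\rho]$. If $x_0>4\rho$, then $x_1\le x_0+r(x_0)$, and we take $x_2\in[x_0+r(x_0),x_0+2r(x_0)]$. Entries above $x_2$ are called *outliers*. Each spectrum has fewer than $k$ of them.

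### 4.4. Calculation of local moments

Assume $x_0>4\rho$. By symmetry we may assume $x_0=\lambda_k$. Choose a grid with
$$
t_0\in[\rho,2\rho],\qquad r(t_j)/10\le t_{j+1}-t_j\le r(t_j)/9,
$$
keeping each $t_j$ at distance at least $t_j/N^2$ from all entries. Define $M\ge0$ by $t_{M+2}\le x_0<t_{M+3}$.

Let $\theta_j$ equal $0$ below $t_j$ and $1$ above $t_{j+1}$. In between, set
$$
\theta_j(t)=\mathsf G\Big(20\sqrt{\log N}\ \frac{t-(t_j+t_{j+1})/2}{t_{j+1}-t_j}\Big),
$$
where $\mathsf G$ is the standard normal distribution function. The functions
$$
\psi_0=1-\theta_0,\qquad\psi_j=\theta_{j-1}-\theta_j\quad(1\le j\le M),\qquad\psi_{M+1}=\theta_M\mathbf 1_{[0,x_2]}
$$
form a partition of unity on $[0,x_2]$. Their windows are $I_0=[-t_1,t_1]$, $I_j=[t_{j-1},t_{j+1}]$ and $I_{M+1}=[t_M,x_2]$. For $j\ge1$ we have $|I_j|\asymp r(t_j)$. Let $\phi_j$ map $I_j$ affinely and increasingly onto $[-1,1]$, and write $\Delta f=\sum_if(\mu_i)-\sum_if(\lambda_i)$.

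**Lemma 8.** *For $0\le j\le M+1$ and $q\ge0$,*
$$
|\Delta(\psi_j\phi_j^q)|\le\tau^{-C}C^q,\qquad|\Delta\theta_j|\le\tau^{-C}.
$$
*In particular, both spectra have at least $k/2$ entries above $t_{M+1}$.*

*Proof.* Let $1\le j\le M$. Over each of the two grid intervals in $I_j$, take a rectangle of half-height $C|I_j|/\ell$, so that its horizontal sides lie in $\mathcal G$. On each interval, $\psi_j$ is the restriction of an entire function. By the residue theorem, $2\pi\mathrm i\,\Delta(\psi_j\phi_j^q)$ is the sum of the integrals of $\psi_j\phi_j^qh'$ around the rectangles.

Since $|\mathsf G(x+\mathrm iy)|\le e^{y^2/2}\mathsf G(x)$, the continued cutoffs are bounded by $2N^{C/\ell^2}\le1/\tau$. This is how $\ell$ is chosen. Lemma 7(c) then bounds the horizontal sides.

On a vertical side, the net cutoff after cancellation is at most $N^{-40}$. There $\sigma:=\sigma_\lambda+\sigma_\mu\le N^6$, by the choice of the grid. Cauchy–Schwarz gives
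$$
|z^2h'(z)-z'^2h'(z')|\le|z-z'|\sqrt{\sigma(z)\sigma(z')}.
$$
Taking $z'$ at a corner yields $|zh'(z)|\le N^4$, so the vertical sides are negligible.

For $\psi_0\phi_0^q$, use the rectangle over $[t_0,t_1]$ of half-height $Cr(t_0)/\ell$. Enclose the smaller entries by its left side and the circular arc, centered at $0$, that joins its left corners through the negative axis. This arc lies in $\mathcal G$. The same contour at $t_j$ treats $1-\theta_j$.

For $\psi_{M+1}$, first replace the sharp cut at $x_2$ by a cutoff of the above kind, on an interval of length $\asymp r(x_0)$ just above $x_2$. The rectangle argument then applies. The replacement affects only outliers, and by Lemma 7(b) it costs at most $C^q(k^2\tau'/\tau^2+kN^{-40})$.

The last assertion follows from $\sum_i\theta_{M+1}(\lambda_i)\ge k$. ∎

## 5. Main Results

### 5.1. Optimality for every norm

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $n\ge C\log(2d)$, $n_0=\lfloor n/C\rfloor$ and $\delta=Cn^{-c}$. For every outcome of the sketch and all $\lambda,\mu\in\mathcal C$, there are spectra $\lambda',\mu'\in[0,\infty)^d$, $\delta$-close to $\lambda$ and $\mu$ respectively, such that*
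$$
\mathrm{TV}(P^{n_0}_{\lambda'},P^{n_0}_{\mu'})\le1/10 .
$$

*Proof.* We use Lemma 4 with $n_0$ samples, a large absolute constant $L$, and $\Gamma=cN_1/L^2$. We take the constant in $n_0$ large enough that $n_0\le\Gamma/100$.

**Case 1: $x_0\le4\rho$.** If $\rho=4\eta$, take $\lambda'=\mu'=\lambda$. This works by Lemma 7(b), because all entries other than outliers are $O(\eta)$.

Otherwise, replace the outliers of $\mu$ by those of $\lambda$. In both spectra, raise all entries below $\eta/d$ to $\eta/d$. The results $\lambda',\mu'$ are $O(\tau)$-close to the originals. They differ in a single block, with window $[-x_2,x_2]$. Integrating $z^qh'$ by parts on $|z|=x_2$, and allowing for the raised entries, gives $|e_q|\le q$.

Here $s(0,\rho)=N_1$, so Lemma 7(c) gives
$$
\sigma_\lambda(\mathrm i\rho)\ge N_1/3. \tag{8}
$$
The weights in Lemma 4 are at most $1$, and by (8) their initial sum is at least $cN_1/L^2$. The block's share of that sum is comparable to its second power sum divided by $L^2$. So the lower bound persists for admissible vectors.

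Take $J=\lfloor\Gamma/200\rfloor$. The right side of (4) is at most
$$
C/L+C\,4^{-J}\sqrt N\,d\log(dN).
$$
This is below $1/20$, since $N\ge C\log(2d)$.

**Case 2: $x_0>4\rho$.** We use the notation of Section 4.4.

*Thick and thin windows.* Call $j\ge1$ *thick* if $r(t_j)>\tau t_j$, and call $0$ thick if $\rho>4\eta$. The other indices are *thin*.

For thick $j\ge1$ we have $s(t_j,r(t_j))=100N_1$. Entries outside $[t_j/2,2t_j]$ contribute at most $9N_1$ to this sum, so the interval contains at least $c\tau^2N_1$ entries. This can happen on only $O(\tau^{-2})$ dyadic scales, each holding $O(1/\tau)$ grid points. Hence there are $O(\tau^{-3})$ thick indices.

*Construction.* Identify spectra with their counting measures, and put $\Psi=\mathbf 1_{(x_2,\infty)}+\sum_{j\text{ thin}}\psi_j$. Both new spectra receive the common part $\lceil(1-\tau)\Psi\lambda\rceil$. For each thick $j$, they receive the blocks $\lceil(1-\tau)\psi_j\lambda\rceil$ and $\lceil(1-\tau)\psi_j\mu\rceil$, respectively.

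Rounding changes each normalized power sum by $O(1)$. By Lemma 8, the two blocks therefore have $|e_q|\le\tau^{-C}C^q$ for all $q\ge0$. For $j\ge1$, equalize their sizes by adding at most $\tau^{-C}$ points of $[t_{j-1},t_j]$. The bounds on $e_q$ keep their form.

Next use Lemma 9 below to add equally many points to the two blocks, so that $e_1=\dots=e_K=0$. Place these points in $[t_{j-1},t_j]$, or in $[t_0/2,t_0]$ when $j=0$. At most $\tau^{-C}C^K$ points are needed. For large $L$, the first sum in (4) is then at most $\tau^{-C}e^{-K}$. Choosing $K=O(\log(1/\tau))$ makes it at most $\tau^4$. In all, at most $\tau^{-C}$ points have been added, and none exceeds $t_{M+1}$.

The thin indices form $O(\tau^{-3})$ runs. Over a run, the sum of the $\psi_j$ is a difference of two of the functions $1,\theta_0,\dots,\theta_M,\mathbf 1_{(x_2,\infty)}$. By Lemmas 7(b) and 8, for every $j_0$,
$$
\Big|\sum_{j\ge j_0,\ j\text{ thin}}\Delta\psi_j\Big|\le\tau^{-C}. \tag{9}
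$$
Each new spectrum thus has at most $(1-\tau)d+\tau^{-C}$ entries. This is at most $d$, because $d\ge k$. Fill both to length $d$ with zeros. If $0$ is thick, assign these zeros to block $0$, and raise that block's entries to at least $\eta/d$. The raising changes each $e_q$ by at most $1$. This defines $\lambda'$ and $\mu'$.

*Closeness.* Before the raising,
$$
\#_{\lambda'}(t)=(1-\tau)\#_\lambda(t)+O(\tau^{-C})\qquad(t\ge0). \tag{10}
$$
For $t<t_{M+1}$ we have $\#_\lambda(t)\ge k/2$, so the error is a relative $O(\tau)$. For $t\ge t_{M+1}$, the construction gives $(1-\tau)\#_\lambda(t)\le\#_{\lambda'}(t)\le\#_\lambda(t)$. By (1), $\lambda'$ is $O(\tau)$-close to $\lambda$.

A thin window with $j\ge1$ has relative length $O(\tau)$, and a thin window $0$ has length $O(\eta)$. Hence (9) and Lemma 7(b) give, for $t\ge C\eta$,
$$
(1-\tau)\#_\mu(e^{C\tau}t)-\tau^{-C}\le\#_{\mu'}(t)\le\#_\mu(e^{-C\tau}t)+\tau^{-C}.
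$$
The additive errors are harmless in every range of $t$:

- They are absent if $t\ge x_2$, or if $t\ge t_{M+1}$ and $M+1$ is thick.
- If $t_{M+1}\le t<x_2$ and $M+1$ is thin, the left error is absent because $e^{C\tau}t\ge x_2$. On the right, $\#_\mu(e^{-C\tau}t)\ge k/2$.
- If $t<t_{M+1}$, both $\#_\mu(t)$ and $\#_{\mu'}(t)$ are at least $k/4$.

So they can be absorbed into factors $1+O(\tau)$. By (1), $\mu'$ is $O(\tau)$-close to $\mu$.

*Total variation.* Pass from $\lambda'$ to $\mu'$ one thick block at a time, leaving block $0$ for last. For thick $j\ge1$, Lemma 7(c) gives $\sigma_\lambda(t_j+\mathrm ir(t_j))\ge N_1$. The weights for the window $I_j$, evaluated on $\lambda$, therefore sum to at least $cN_1/L^2$. The weight function vanishes at $0$ and has total variation $O(\tau^{-2})$. By (10), the same lower bound holds for $\lambda'$, and the raising only increases weights.

Let $z_j$ be the center of $I_j$. For $l\ge1$ and $t\in I_l$, the Lipschitz property of $r$ gives $|I_l|\le C(|t-z_j|+|I_j|)$. The endpoints of $I_l$ also have bounded ratio. Moving entries within their own windows $I_l$, $l\ge1$, thus changes each weight by a bounded factor.

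Lemma 4 therefore applies at every step with $J=\lfloor c\tau^2\Gamma\rfloor\ge\sqrt N$. The block has $O(N)$ entries, so the step costs at most $2\tau^4$. All these steps together cost $O(\tau)$.

If $0$ is thick, then (8) holds. The same comparisons carry the resulting weight bound to the last step. The argument of Case 1 bounds that step by $1/20$. ∎

For a class $\mathcal K$ and a norm $\nu$, define
$$
\hat\nu=\Big(\inf_{\mu\in\mathcal C\cap\mathcal K}\nu(\mu)\cdot\sup_{\mu\in\mathcal C\cap\mathcal K}\nu(\mu)\Big)^{1/2},
$$
with an arbitrary value if $\mathcal C\cap\mathcal K$ is empty.

**Theorem 2 (Simultaneous optimality).** *Let $n,n_0,\delta$ be as in Theorem 1, and let $B\neq0$ have spectrum $\lambda$. With probability at least $0.9$, for all unitarily invariant norms $\nu$ and all classes $\mathcal K\ni\lambda$,*
$$
|\log(\hat\nu/\nu(B))|\le\mathcal R_{n_0}(\nu,\mathcal K^\delta)+\delta .
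$$
*On the same event, every $\hat\lambda\in\mathcal C$ satisfies $|\log(\nu(\hat\lambda)/\nu(B))|\le2\mathcal R_{n_0}(\nu)+2\delta$ for all $\nu$.*

*Proof.* By Theorem 1 and Lemma 1, the values of $\log\nu$ on $\mathcal C\cap\mathcal K$ span an interval of length at most $2\mathcal R_{n_0}(\nu,\mathcal K^\delta)+2\delta$. Its midpoint is $\log\hat\nu$. On the event of Lemma 6, it contains $\log\nu(B)$. ∎

### 5.2. The Schatten norms

**Theorem 3.** *Let $p\ge1$ not be an even integer, and put $\gamma=\min(p,4)$. For $d\ge C_p$ and $C_p\,d/\log^\gamma d\le n\le c_p\,d$,*
$$
\mathcal R_n(\|\cdot\|_p)\asymp_p\frac{(d/n)^{p/\gamma}}{\log^pd}.
$$
*The upper bound is attained by evaluating the norm at any member of $\mathcal C$.*

*Proof.* Put $\alpha=p/2$.

*Upper bound.* Let $\lambda,\mu\in\mathcal C$ and $P=\sum_i(\lambda_i^\alpha+\mu_i^\alpha)$. We first show that
$$
d\rho^\alpha\le C(d/n)^{p/\gamma}P,\qquad x_2^\alpha\le n^{-c}P. \tag{11}
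$$
The first bound is immediate if $\rho=4\eta$. Otherwise $s(0,\rho)=N_1$. For $\alpha<2$, use $t^2/(t+\rho)^2\le(t/\rho)^\alpha$. For $\alpha>2$, use $\sum t^2\ge N_1\rho^2$ and Hölder's inequality. The second bound follows because either $x_2\le9\rho$, or $x_2\le3x_0$ and $kx_0^\alpha\le P$.

The outliers contribute $O(k\tau')P$ to $\sum_i(\mu_i^\alpha-\lambda_i^\alpha)$. Summing over the other entries, define
$$
G(y)=\sum_i\big(\log(1+y\mu_i)-\log(1+y\lambda_i)\big).
$$
This function is analytic off $(-\infty,-1/x_2]$, and $|\operatorname{Im}G|\le\pi d$. Definition 2 on the negative axis and Lemma 7(b) give $|G|\le1$ on $[0,1/\rho]$. Fix an integer $j>\alpha$. We claim that
$$
|G^{(j)}(y)|\le C\begin{cases}(y+1/x_2)^{-j}\log^{2j}d,&0\le y\le1/\rho,\\ y^{-j}\,d^{\,1-c/\sqrt{\rho y}},&y\ge1/\rho.\end{cases} \tag{12}
$$

In the first range, $G=O(d)$ on the disc about $y$ of radius $(y+1/x_2)/2$. Take a subinterval of $[0,1/\rho]$ that contains $y$ and has length $(y+1/x_2)/8$. There a Taylor polynomial at $y$ of degree $O(\log d)$ approximates $G$ within $1$. Markov's inequality for polynomials gives the claim.

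In the second range, $\tanh(G/(4d))$ has modulus at most $1$, and at most $1/d$ on $[0,1/\rho]$. In $\mathbb C\setminus(-\infty,1/\rho]$, this segment has harmonic measure at least $c/\sqrt{\rho y}$ from points within $y/2$ of $y$, as the map $z\mapsto\sqrt{z-1/\rho}$ shows. The two-constants theorem bounds $|\tanh(G/(4d))|$ there by $d^{-c/\sqrt{\rho y}}$. If this number is at most $1/2$, Cauchy's estimate gives the claim. Otherwise use the trivial bound $|G^{(j)}(y)|\le Cdy^{-j}$.

Now $t^\alpha$ is a constant multiple of $\int_0^\infty(t/(1+yt))^jy^{j-\alpha-1}dy$. Hence (12) yields
$$
\Big|\sum_i(\mu_i^\alpha-\lambda_i^\alpha)\Big|\le C\Big(k\tau'P+x_2^\alpha\log^{2j}d+\frac{d\rho^\alpha}{\log^pd}\Big).
$$
The upper bound follows from (11) and Lemma 6.

*Lower bound.* Let $K=\lceil\log d\rceil$ and $b=\lceil\alpha\rceil+1$. Take the nodes $0,1,4,\dots,K^2$, together with $l/(b+1)$ for $1\le l\le b$. Give the node $y$ the weight
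$$
v_y=(K!)^2\Big/\prod_{y'\ne y}(y-y').
$$
These weights annihilate polynomials of degree at most $K$. For $j\ge1$ we have $\prod_{0\le l\le K,\,l\ne j}|j^2-l^2|=(K-j)!(K+j)!/2$, so $|v_{j^2}|\le Cj^{-2b}$. The remaining weights are bounded. Thus $\sum_y|v_y|(1+y^\alpha)\le C$.

Wrapping the contour integral for a divided difference around the negative axis gives
$$
\Big|\sum_yv_yy^\alpha\Big|=\frac{|\sin\pi\alpha|}\pi\int_0^\infty\frac{t^{\alpha-1}\,dt}{\prod_{l=1}^b(t+\frac l{b+1})\prod_{j=1}^K(1+t/j^2)}\ge c.
$$

Move each node $y$ to $y/K^2$. Multiply the positive and negative parts of $v$ by $cd$, and round them. Pad each multiset to length $\lceil d/2\rceil$, and raise all entries to at least $d^{-3}$. We obtain two blocks in the window $[-1,1]$, with $|e_q|\le3$ for $q\le K$ and $|e_q|\le d$ for all $q$. Their sums of $\alpha$th powers are $O(dK^{-p})$ and differ by at least $cdK^{-p}$.

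The other $\lfloor d/2\rfloor$ entries are common to both spectra. For $p<4$, take $\lceil Cn\rceil$ ones and otherwise zeros. For $p>4$, take them all equal to $\sqrt{Cn/d}$. In both cases their $\alpha$th powers sum to $O(d(n/d)^{p/\gamma})$.

These common entries supply the weight required in Lemma 4, with $L=100$, $\Gamma=64(n+1)$ and $J=\lfloor n/2\rfloor$. By (4), the two laws are within $1/10$ in total variation. The logarithms of the two norms differ by at least $c(d/n)^{p/\gamma}K^{-p}$. Lemma 1 completes the proof. ∎

It remains to prove the lemma used in the construction for Theorem 1.

**Lemma 9.** *Let $I\subset[-1,1]$ be an interval of length at least $c_1$. Suppose the real numbers $e_q$ satisfy $|e_q|\le EC_1^q$ for $1\le q\le K$, where $E,C_1\ge1$. Then there are two multisets in $I$, of equal size at most $EC_2^K$, whose $q$th power sums differ by exactly $e_q$ for $1\le q\le K$. Here $C_2$ depends only on $c_1$ and $C_1$.*

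*Proof.* Let $P$ be the monic Chebyshev polynomial of degree $K$ on $I$. It takes the values $\pm2(|I|/4)^K$ alternately at $K+1$ points. For an integer $Q\ge E$, let $\tilde P$ be the polynomial part at infinity of
$$
P(z)\exp\Big(-\sum_{q=1}^K\frac{e_q}{qQz^q}\Big).
$$
Comparing logarithms at infinity shows that the $q$th power sum of the roots of $\tilde P$ exceeds that of $P$ by $e_q/Q$, for $q\le K$.

Cauchy's formula on $|z|=2C_1$ gives $|\tilde P-P|\le4(2C_1+1)^KE/Q$ on $I$. For a suitable $Q\le EC_2^K/K$, this is less than $2(|I|/4)^K$. Then $\tilde P$ also alternates in sign, so it has $K$ roots in $I$. Take $Q$ copies of the roots of each polynomial. ∎
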